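\documentclass[10pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.7cm]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem*{cor}{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\nn}{\mathbb{N}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\QQ}{\mathbb{Q}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\dd}{\,\mathrm{d}}

\title{Sharp conditions on the mean errors\\ in the gapped subadditive ergodic theorem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Raqu\'epas extended Kingman's ergodic theorem to sequences satisfying
\[
 f_{n+\sigma_n+m}\le f_n+\rho_n+f_m\circ T^{n+\sigma_n},
\]
with $\sigma_1=0$, $\sigma_n=o(n)$ and errors $\rho_n$ that are almost surely $o(n)$. We determine when a bound $\int\rho_n\dd\mu=O(c_n)$ can replace the last hypothesis. For nondecreasing gaps with $\sigma_n<n$ and monotone $c_n>0$, such a bound guarantees almost sure convergence of $f_n/n$ if and only if
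\[
 \sup_n\big(c_n+c_{\sigma_n}+c_{\sigma_{\sigma_n}}+\dotsb\big)<\infty .
\]
Otherwise, every aperiodic automorphism of a standard probability space carries a counterexample. If the gap and the error are attached to the second block, or if the $f_n$ are logarithms of the marginals of a shift-invariant measure, the sharp condition on a nondecreasing $c_n$ is instead $\sum_n c_n/n^2<\infty$.
\end{abstract}

\section{Introduction}

Throughout this note, $T$ is a measure-preserving transformation of a probability space $(X,\mathcal F,\mu)$. The functions $f_n:X\to[-\infty,\infty)$ have integrable positive parts, and the \emph{errors} $\rho_n$ are nonnegative and integrable. The \emph{gaps} $\sigma_n$ are nonnegative integers with $\sigma_1=0$ and $\sigma_n=o(n)$. We study the condition
\begin{equation}\label{eq:G}
 f_{n+\sigma_n+m}\le f_n+\rho_n+f_m\circ T^{n+\sigma_n}
 \qquad\text{almost surely, for all } n,m\in\nn=\{1,2,\dotsc\}.
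\end{equation}
R.~Raqu\'epas \cite[Theorem~3.1]{Ra} proved that $f_n/n$ then converges almost surely, provided that $\rho_n/n\to0$ almost surely. This generalizes the theorem of J.F.C.~Kingman \cite{Ki}.

The hypothesis on $\rho_n$ is itself an almost sure limit theorem, and one would like to replace it by an estimate on $\int\rho_n\dd\mu$. In the gapless theory, Y.~Derriennic's theorem \cite{De} needs only errors of bounded mean, and in this form it yields the Shannon--McMillan--Breiman theorem. With gaps, \cite{Ra} and the Borel--Cantelli lemma give convergence under the much stronger condition $\sum_n n^{-1}\int\rho_n\dd\mu<\infty$.

Theorem~\ref{thm:main} locates the exact boundary for monotone gaps and monotone bounds on the mean errors: the bounds must be uniformly summable along the orbits of the map $n\mapsto\sigma_n$. Here are three instances, in which $\log^*$ denotes the iterated logarithm.

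\begin{cor}
Consider sequences satisfying \eqref{eq:G}, and let $\beta>0$.
\begin{enumerate}
\item For nondecreasing gaps with $\sigma_n<n$, the bound $\int\rho_n\dd\mu=O(1)$ guarantees almost sure convergence of $f_n/n$ if and only if the gaps are bounded.
\item For $\sigma_n=\lfloor\sqrt n\rfloor-1$, the bound $\int\rho_n\dd\mu=O((\log\log n)^{-\beta})$ guarantees it if and only if $\beta>1$.
\item For $\sigma_n=\lfloor\log_2n\rfloor$, the bound $\int\rho_n\dd\mu=O((\log^*n)^{-\beta})$ guarantees it if and only if $\beta>1$.
\end{enumerate}
\end{cor}

In \cite[Remark~3.4]{Ra}, the variant of \eqref{eq:G} in which the gap and the error depend on $m$ instead of $n$ is left open. Theorem~\ref{thm:ex} shows that the ergodic theorem remains true for this variant. It also shows that the two conditions behave very differently. The variant tolerates mean errors of order $n/(\log n)^2$, whereas \eqref{eq:G} tolerates no unbounded monotone bound at all. Finally, Theorem~\ref{thm:Q} gives the sharp condition in the application that motivated \cite{Ra}, namely cross entropies with respect to upper-decoupled measures \cite{CDEJR}.

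\section{Gapped subadditivity and a maximal inequality}

When proving convergence, we may assume that $T$ is invertible. Indeed, hypotheses and conclusions depend only on the law of the stationary process $k\mapsto(f_n\circ T^k,\rho_n\circ T^k)_{n\in\nn}$, which takes values in a Polish space and therefore extends to $k\in\mathbb Z$. For integers $s<t$ we write $f(s,t):=f_{t-s}\circ T^s$, and likewise for other sequences. We also set
\[
 g:=(f_1+\rho_1)_+,\qquad S(s,t):=\sum_{s\le k<t}g\circ T^k,\qquad g^*:=\lim_{n\to\infty}\frac{S(0,n)}n .
\]
Relations between functions are understood almost surely.

We first compare $(f_n)$ with an exactly subadditive sequence obtained by minimizing over decompositions. A gapless use of this device can be found in \cite[\S2]{BM}. Let $h_0:=0$ and
\begin{equation}\label{eq:h}
 h_n:=\min\sum_{i=1}^k(f_{n_i}+\rho_{n_i})\circ T^{t_{i-1}},
\end{equation}
where the minimum runs over all $k$ and $n_1,\dotsc,n_k\in\nn$ such that the points $t_0=0$, $t_i=t_{i-1}+n_i+\sigma_{n_i}$ satisfy $t_k=n$. There is at least one such choice because $\sigma_1=0$.

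\begin{lemma}\label{lem:h}
Assume \eqref{eq:G}. Then $(h_n)$ is subadditive, $h_n\le S(0,n)$, and
\begin{equation}\label{eq:sandwich}
 h_{n+\sigma_n}\le f_n+\rho_n,\qquad f(s,u)\le h(s,t)+f(t,u)\quad(s\le t<u).
\end{equation}
The limit $\gamma:=\lim_n h_n/n$ exists in $[-\infty,\infty)$, is $T$-invariant, and satisfies
\begin{equation}\label{eq:gamma}
 \limsup_{n\to\infty}\frac{f_n}n\le\gamma\le\liminf_{n\to\infty}\frac{f_n+\rho_n}n .
\end{equation}
\end{lemma}

\begin{proof}
Concatenating decompositions gives subadditivity, and taking all $n_i=1$ gives $h_n\le S(0,n)$. The first inequality in \eqref{eq:sandwich} is the choice $k=1$. The second follows by applying \eqref{eq:G} once for each block of a decomposition, from left to right. Kingman's theorem provides $\gamma$. Finally, \eqref{eq:sandwich} gives
\begin{equation}\label{eq:two}
 h_{n+\sigma_n}-\rho_n\le f_n\le h_{n-1}+g\circ T^{n-1},
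\end{equation}
and $g\circ T^{n-1}=o(n)$ by Birkhoff's theorem.
\end{proof}

Note that \eqref{eq:gamma} recovers the theorem of \cite{Ra}. Moreover, by \eqref{eq:two}, the condition $\int\rho_n\dd\mu=o(n)$ alone implies that $f_n/n\to\gamma$ in probability. Almost sure convergence can therefore fail only through occasional low values of $f_n$.

The next lemma counts these low values. By \eqref{eq:sandwich}, a low value of $f(0,n)$ is inherited by $f(s,n)$ for $s<0$. It must then be paid for, either by the error $\rho(s,n)$ or by a failure of additivity of $h$, unless the gap $\sigma_{n-s}$ is long enough to hide it. We average over $s$, an idea that comes from the proofs of Kingman's decomposition theorem \cite{Ki,dJ}.

\begin{lemma}\label{lem:max}
Assume \eqref{eq:G} and that every $h_n$ is integrable, and set $\gamma_n:=\frac1n\int h_n\dd\mu$. Let $\epsilon>0$, and let $L<M$ be natural numbers such that $L$ divides $M$ and $\sigma_m\le L$ for all $m\le2M$. Then there are sets $A$ and $B_n$, $L\le n<M$, with
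\[
 \mu(A)\le\frac2\epsilon(\gamma_L-\gamma_{2M}),\qquad
 \sum_{n=L}^{M-1}\mu(B_n)\le\frac1{\epsilon M}\sum_{m=L}^{2M}\int\rho_m\dd\mu,
\]
such that, outside $A\cup B_n$,
\begin{equation}\label{eq:low}
 f_n\ge h_{n'}-S(n,n+2L)-4\epsilon n,\qquad\text{where } n':=(\lfloor n/L\rfloor+2)L .
\end{equation}
\end{lemma}

\begin{proof}
Write $M=JL$ and $n=qL+r$, with $1\le q<J$ and $0\le r<L$. Then $n'=kL$ with $k=q+2\le J+1$, and $n+L<n'\le n+2L$.

Fix $0\le i<J$ and let $m=n+iL$. Since $m\le2M$, we have $n+\sigma_m\le n'$, so Lemma~\ref{lem:h} gives
\begin{equation}\label{eq:inherit}
\begin{split}
 h(-iL,n')&\le h(-iL,n+\sigma_m)+S(n,n+2L)\\
 &\le f(-iL,n)+\rho(-iL,n)+S(n,n+2L)\\
 &\le h(-iL,0)+f_n+\rho(-iL,n)+S(n,n+2L).
\end{split}
\end{equation}
For $j\ge0$, consider the nonnegative function $d_j:=h(-jL,0)+h(0,L)-h(-jL,L)$. By telescoping and subadditivity,
\begin{equation}\label{eq:tele}
\begin{split}
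 \sum_{l=0}^{k-1}d_{i+l}\circ T^{lL}&=h(-iL,0)-h(-iL,n')+\sum_{l=0}^{k-1}h(lL,(l+1)L)\\
 &\ge h(-iL,0)-h(-iL,n')+h_{n'} .
\end{split}
\end{equation}
Define
\[
 \Delta:=\frac1J\sum_{j=0}^{2J-1}d_j,\qquad \bar\rho_r:=\frac1J\sum_{j=1}^{2J-2}\rho(-jL-r,0).
\]
In \eqref{eq:tele} we have $i+l\le2J-1$. In \eqref{eq:inherit} we have $\rho(-iL,n)=\rho(-(i+q)L-r,0)\circ T^n$ with $1\le i+q\le2J-2$. Combining the two inequalities and averaging over $i$, we obtain
\begin{equation}\label{eq:avg}
 f_n\ge h_{n'}-S(n,n+2L)-\sum_{l=0}^{k-1}\Delta\circ T^{lL}-\bar\rho_r\circ T^n .
\end{equation}

Let $A$ be the set on which some Birkhoff average of $\Delta$ under $T^L$ exceeds $\epsilon L$. The integrals of the $d_j$ telescope, giving $\int\Delta\dd\mu=2L(\gamma_L-\gamma_{2M})$. The bound on $\mu(A)$ is thus the maximal ergodic inequality.

Let $B_n:=\{\bar\rho_r\circ T^n>\epsilon n\}$. For each $r$,
\[
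 \sum_{q=1}^{J-1}\mu(B_{qL+r})\le\sum_{q\ge1}\mu\{\bar\rho_r>\epsilon qL\}\le\frac1{\epsilon L}\int\bar\rho_r\dd\mu,
\]
and summing over $r$ gives the second bound. Outside $A\cup B_n$, the last two terms subtracted in \eqref{eq:avg} add up to at most $\epsilon n'+\epsilon n\le4\epsilon n$.
\end{proof}

\section{Main result}

Derriennic \cite{De} obtained almost sure convergence for integrable sequences satisfying $f_{n+m}\le f_n+(f_m+\rho_m)\circ T^n$ with $\sup_m\int\rho_m\dd\mu<\infty$. Further gapless theorems under weak moment conditions are due to K.~Sch\"urger \cite{Sc86,Sc91}, whose method is the starting point of \cite{Ra}. The case $\sigma\equiv0$ of Part~(ii) below is the counterpart of Derriennic's theorem with the error on the first block. Our contribution is the exact dependence on the gaps.

Suppose that $\sigma_n<n$ for all $n$, so that every orbit of $n\mapsto\sigma_n$ reaches $0$. Given positive numbers $(c_n)_{n\in\nn}$, let
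\[
 C_n:=c_n+c_{\sigma_n}+c_{\sigma_{\sigma_n}}+\dotsb,
\]
where the sum runs over the nonzero points of the orbit of $n$.

\begin{theorem}\label{thm:main}
Let $(\sigma_n)$ be a nondecreasing $o(n)$-sequence of integers with $0\le\sigma_n<n$, and let $(c_n)$ be a monotone sequence of positive numbers.
\begin{enumerate}
\item[(i)] Suppose that $\sup_nC_n=\infty$, and let $T$ be any aperiodic automorphism of a standard probability space. Then there are functions satisfying \eqref{eq:G}, with $-2n\le f_n\le-n$ and $\int\rho_n\dd\mu\le c_n$, such that $f_n/n\to-1$ in $L^1(\mathrm d\mu)$ but, almost surely,
\[
 \liminf_{n\to\infty}\frac{f_n}n=-2,\qquad\limsup_{n\to\infty}\frac{f_n}n=-1 .
\]
\item[(ii)] Suppose that $\sup_nC_n<\infty$. Then, on any probability-preserving system, \eqref{eq:G} and $\int\rho_n\dd\mu=O(c_n)$ imply that $f_n/n$ converges almost surely in $[-\infty,\infty)$.
\end{enumerate}
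\end{theorem}

The example builds on the classical fact that $\varphi\circ T^n/n$ need not tend to $0$ if $\varphi$ is not integrable; see \cite{Ta}. We place dips of depth $K$ at the right endpoints of blocks. Such a dip appears at lengths $n$ of order $K$, and it is absorbed by the gap once $\sigma_n\ge K$. It therefore contributes to the error during only about one step of an orbit of $\sigma$. Step~1 below identifies the relevant scales, Steps~2--4 prove (i), and Steps~5--6 prove (ii).

\begin{proof}
\textbf{Step 1.} If the gaps are bounded, then $C_n$ has a bounded number of terms, so $(C_n)$ is bounded exactly when $(c_n)$ is. If they are unbounded, define
\[
 N_0:=0,\qquad N_{j+1}:=\max\{n:\sigma_n\le N_j\}.
\]
This sequence is strictly increasing because $\sigma_n<n$, and $N_{j+1}/N_j\to\infty$ because $\sigma_n=o(n)$. By monotonicity, $n\le N_{j+1}$ is equivalent to $\sigma_n\le N_j$. Hence the orbit of a point $n\in(N_J,N_{J+1}]$ visits each interval $(N_j,N_{j+1}]$, $0\le j\le J$, exactly once. If $(c_n)$ is nonincreasing, it follows that
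\[
 \sum_{j=1}^{J+1}c_{N_j}\le C_n\le c_1+\sum_{j=1}^Jc_{N_j},
\]
and therefore that
\begin{equation}\label{eq:series}
 \sup_nC_n<\infty\quad\Longleftrightarrow\quad\sum_{j\ge1}c_{N_j}<\infty .
\end{equation}

\medskip\noindent
\textbf{Step 2.} Let $T$ be as in (i). Take natural numbers $K_j$ with $K_{j+1}\ge2K_j$ and numbers $p_j\in[0,1]$ with $\sum_jp_j=\infty$. We construct sets $E_j$ with $\mu(E_j)\le p_j/K_j$ such that almost every $x$ has the following property for infinitely many $j$:
\begin{equation}\label{eq:hit}
 T^nx\in E_j\quad\text{for some } n\in(K_j/2,K_j].
\end{equation}

If $p_j=0$, take $E_j=\emptyset$ and disregard this index. Otherwise let $\pi_j:=\lceil K_j/p_j\rceil$. By Rokhlin's lemma, there is a tower whose height is a multiple of $\pi_j$ and whose levels, excluding the top $K_j$, cover a set $G_j$ of measure at least $1-2^{-j}$. Choose independent uniformly distributed residues $r_j$ modulo $\pi_j$, and let $E_j$ be the union of the levels whose index is congruent to $r_j$. Then $\mu(E_j)\le1/\pi_j\le p_j/K_j$.

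For fixed $x\in G_j$, the event \eqref{eq:hit} depends only on $r_j$ and has probability $\lceil K_j/2\rceil/\pi_j\ge p_j/4$. Almost every $x$ belongs to all but finitely many $G_j$. For such $x$, the second Borel--Cantelli lemma shows that \eqref{eq:hit} occurs infinitely often with probability one. By Fubini's theorem, some choice of residues works for almost every $x$.

\medskip\noindent
\textbf{Step 3.} With these sets, and with $\max\emptyset:=0$, define
\[
 D_n:=\min\Big\{n,\ \max_{j:K_j<2n}K_j\one_{E_j}\Big\},\qquad
 f_n:=-n-D_n\circ T^n,\qquad
 \rho_n:=(D_n-\sigma_n)_+\circ T^n .
\]
Then $f_n+\rho_n\ge-n-\sigma_n$, and $D_n$ is nondecreasing in $n$. So, with $N=n+\sigma_n+m$,
\[
 f_n+\rho_n+f_m\circ T^{n+\sigma_n}\ge-N-D_m\circ T^N\ge f_N,
\]
which is \eqref{eq:G}.

Whenever \eqref{eq:hit} holds, we have $f_n(x)=-2n$ for the corresponding $n$. This gives the limit inferior in (i). On the other hand, $\int D_n\dd\mu\le\#\{j:K_j<2n\}=O(\log n)$. Thus $f_n/n\to-1$ in $L^1(\mathrm d\mu)$, hence almost surely along a subsequence, which gives the limit superior. Finally,
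\begin{equation}\label{eq:cost}
 \int\rho_n\dd\mu\le\sum_{j:\ \sigma_n<K_j<2n}p_j .
\end{equation}

\medskip\noindent
\textbf{Step 4.} Assume that $\sup_nC_n=\infty$. It remains to choose $K_j$ and $p_j$ so that the sum in \eqref{eq:cost} is at most $c_n$.

If $(c_n)$ is unbounded, then $c_n\to\infty$. Take $p_j=1$, and take $K_j\ge 2K_{j-1}$ so large that $c_n\ge j$ for all $n>K_j/2$, for $j=1,2,\dotsc$. The sum then has at most $c_n$ terms.

If $(c_n)$ is bounded, then the gaps are unbounded by Step~1. We may assume that $(c_n)$ is nonincreasing, since otherwise we can replace it by the smaller, comparable, constant sequence $c_1$. Choose $j_0\geq1$ such that $N_j\ge2N_{j-1}$ for all $j\ge j_0$, and set
\[
 K_j:=N_j,\qquad p_j:=\min\{1,\tfrac12c_{N_{j+1}}\}\qquad(j\ge j_0).
\]
By \eqref{eq:series}, $\sum_jp_j=\infty$. If $\sigma_n<N_j<2n$, then $N_{j-1}<n\le N_{j+1}$. Hence the sum in \eqref{eq:cost} has at most two terms, each at most $c_n/2$. This proves (i).

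\medskip\noindent
\textbf{Step 5.} We turn to (ii). By \eqref{eq:gamma}, it suffices to prove that $\liminf_nf_n/n\ge\gamma$ on each invariant set $\{\gamma\ge-R\}$, $R\in\nn$, of positive measure. We condition $\mu$ on such a set. After multiplying $(c_n)$ by a constant, we have $\int\rho_n\dd\mu\le c_n$. By Kingman's theorem, $\gamma_n\ge\gamma_\infty:=\int\gamma\dd\mu\ge-R$. Thus every $h_n$ is integrable, and $\gamma_n$ decreases to $\gamma_\infty$ along the powers of two. Fix $\epsilon>0$.

Suppose first that the gaps are bounded, and let $c:=\sup_nc_n<\infty$. Let $L\ge\sup_n\sigma_n$ be a power of two. The inequality \eqref{eq:low} does not involve $M$; let $Z_M$ be the number of $n\in[L,M)$ for which it fails. For every power of two $M>L$ and every $z>0$, Lemma~\ref{lem:max} and Markov's inequality give
\[
 \mu\{Z_M>z\}\le\frac2\epsilon(\gamma_L-\gamma_\infty)+\frac{2c}{\epsilon z}.
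\]
Let $M\to\infty$ and then $z\to\infty$. Outside a set of measure at most $2(\gamma_L-\gamma_\infty)/\epsilon$, the inequality \eqref{eq:low} holds for all large $n$, and so $\liminf_nf_n/n\ge\gamma-4\epsilon$. Letting $L\to\infty$ and then $\epsilon\to0$ settles this case.

\medskip\noindent
\textbf{Step 6.} Suppose now that the gaps are unbounded. The number of terms in $C_n$ tends to infinity, so $\inf_nc_n=0$ and $(c_n)$ is nonincreasing. By \eqref{eq:series}, $\sum_jc_{N_j}<\infty$.

Fix a power of two $\kappa$. For large $j$, let $U_j$ be the power of two in $(N_j/4,N_j/2]$. We apply Lemma~\ref{lem:max} twice:
\begin{align*}
 &\text{with }(L,M)=(U_j/\kappa,\ 4\kappa U_j), &&\text{to be used for } U_j\le n<4\kappa U_j;\\
 &\text{with }(L,M)=(4U_j,\ U_{j+1}), &&\text{to be used for } 4\kappa U_j\le n<U_{j+1}.
\end{align*}
For large $j$, both pairs consist of powers of two with $L<M$ and $\sigma_{2M}\le L$. For the first pair the last inequality follows from $\sigma_n=o(n)$, and for the second from $\sigma_{2U_{j+1}}\le N_j<4U_j$. Every large $n$ lies in one of the indicated ranges, and there $L\le n/\kappa$.

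Since $N_{j+1}/N_j\to\infty$, both pairs eventually satisfy $N_{j-2}\le U_{j-1}\le L$ and $2M\le U_{j+2}$. For each of them, therefore,
\[
 \mu(A)+\sum_{n=L}^{M-1}\mu(B_n)\le\frac2\epsilon\big(\gamma_{U_{j-1}}-\gamma_{U_{j+2}}+c_{N_{j-2}}\big).
\]
The right-hand side is summable in $j$. By the Borel--Cantelli lemma, almost surely \eqref{eq:low} holds for every large $n$, with some $L\le n/\kappa$. Kingman's and Birkhoff's theorems now give
\[
 \liminf_{n\to\infty}\frac{f_n}n\ge\gamma-\frac2\kappa(|\gamma|+g^*)-4\epsilon .
\]
Letting $\kappa\to\infty$ and $\epsilon\to0$ completes the proof.
\end{proof}

The first item of the Corollary is the case $c_n=1$. For the other two we use \eqref{eq:series}. In the second item, $N_{j+1}=(N_j+2)^2-1$, so $\log\log N_j\sim j\log2$. In the third, $N_{j+1}+1=2^{N_j+1}$, so $\log^*N_j=j+O(1)$.

\begin{remark}
For higher moments, the consequence of \cite{Ra} is already optimal. Let $1<q<\infty$, let $(c_n)$ be positive and nondecreasing, and consider the bound $\|\rho_n\|_q\le c_n$. If $\sum_n(c_n/n)^q<\infty$, then $\rho_n/n\to0$ almost surely and \cite{Ra} applies. If the series diverges, Steps~2 and~3 give a counterexample, whatever the gaps. Indeed, take
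\[
 \delta_0=c_1^q,\qquad \delta_j=c_{2^j}^q-c_{2^{j-1}}^q,\qquad K_j=2^{j+1},\qquad p_j=\min\{1,K_j^{1-q}\delta_j\}.
\]
Then $\int\rho_n^q\dd\mu\le\sum_{2^j<n}\delta_j\le c_n^q$. Moreover $\sum_jp_j=\infty$, because $\sum_jK_j^{1-q}\delta_j$ is a constant multiple of the divergent series $\sum_j2^{j(1-q)}c_{2^j}^q$.
\end{remark}

\section{Exchanged blocks and decoupled measures}

In this section the gaps need not be monotone; we keep only the assumptions $\sigma_1=0$ and $\sigma_n=o(n)$. The condition proposed in \cite[Remark~3.4]{Ra} is
\begin{equation}\label{eq:ex}
 f_{n+\sigma_m+m}\le f_n+(f_m+\rho_m)\circ T^{n+\sigma_m}\qquad\text{almost surely, for all }n,m\in\nn .
\end{equation}
Time reversal turns \eqref{eq:G} into \eqref{eq:ex}. However, it also replaces $f(0,n)$ by $f(-n,0)$, so it does not transfer almost sure convergence.

The series that governs \eqref{eq:ex} is familiar from another problem. N.G.~de~Bruijn and P.~Erd\H os \cite{dBE} used it for numerical sequences with an error depending on $n+m$, and Z.~F\"uredi and I.Z.~Ruzsa \cite{FR} showed that it is optimal there.

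\begin{theorem}\label{thm:ex}
Let $\sigma_1=0$ and $\sigma_n=o(n)$.
\begin{enumerate}
\item[(i)] Assume \eqref{eq:ex}. If $\rho_n/n\to0$ almost surely, or if $\sum_nn^{-2}\int\rho_n\dd\mu<\infty$, then $f_n/n$ converges almost surely in $[-\infty,\infty)$.
\item[(ii)] Let $(c_n)$ be positive and nondecreasing with $\sum_nc_n/n^2=\infty$. On every nonatomic system there are functions satisfying \eqref{eq:ex} and $\int\rho_n\dd\mu\le c_n$ for which $f_n/n$ diverges almost surely.
\end{enumerate}
\end{theorem}

We use Kingman's decomposition theorem \cite{Ki,dJ} in the following form. If $(h_n)$ is subadditive and integrable with $\inf_n\frac1n\int h_n\dd\mu>-\infty$, then there is an integrable $\varphi$ such that $\sum_{k=0}^{n-1}\varphi\circ T^k\le h_n$ for all $n$ and the Birkhoff averages of $\varphi$ converge to $\lim_nh_n/n$.

\begin{proof}
\textbf{Step 1.} Either hypothesis in (i) implies that, almost surely,
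\begin{equation}\label{eq:near}
 \lim_{n\to\infty}\ \min_{n\le m\le(1+\delta)n}\frac{\rho_m}m=0\qquad\text{for every }\delta>0 .
\end{equation}
For the second hypothesis, this is because $\sum_m\rho_m/m^2<\infty$ almost surely, while the sum of $1/m$ over the indicated range tends to $\log(1+\delta)$.

\medskip\noindent
\textbf{Step 2.} Define $h_n$ as in \eqref{eq:h}, but with $T^{t_{i-1}+\sigma_{n_i}}$ in place of $T^{t_{i-1}}$. This sequence is again subadditive with $h_n\le S(0,n)$; let $\gamma:=\lim_nh_n/n$. Taking a single block, and then applying \eqref{eq:ex} from right to left, we get
\[
 h(-\sigma_m,m)\le f_m+\rho_m,\qquad f_m\le f_n+h(n,m)\quad(1\le n\le m).
\]
The case $n=1$ shows that $\limsup_mf_m/m\le\gamma$.

For the lower bound we may again condition on $\{\gamma\ge-R\}$. The decomposition theorem and Birkhoff's theorem for $T$ and $T^{-1}$ yield
\[
 f_m+\rho_m\ge\sum_{k=-\sigma_m}^{m-1}\varphi\circ T^k=m\gamma+o(m).
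\]
Use $f_n\ge f_m-S(n,m)$ with $m$ attaining the minimum in \eqref{eq:near}. This gives $\liminf_nf_n/n\ge\gamma-\delta(|\gamma|+g^*)$, and (i) follows as $\delta\to0$.

\medskip\noindent
\textbf{Step 3.} Let $(c_n)$ be as in (ii), and put $\delta_0=c_1$ and $\delta_j=c_{2^j}-c_{2^{j-1}}$. Then $\sum_j2^{-j}\delta_j=\frac12\sum_j2^{-j}c_{2^j}=\infty$. Decreasing the terms $2^{-j}\delta_j$ suitably, we find $p_j\in[0,1]$ with
\begin{equation}\label{eq:pj}
 p_j\to0,\qquad\sum_jp_j=\infty,\qquad\sum_{j:\,2^j\le n}2^jp_j\le c_n .
\end{equation}
The last sum is also $o(n)$, since $p_j\to0$. Take independent sets $A_j$ of measure $p_j$, and let $\rho_n:=\max_{2^j\le n}2^j\one_{A_j}$ and $f_n:=-\rho_n$. Then \eqref{eq:ex} holds because $(f_n)$ is nonincreasing. The integral of $\rho_n$ is at most $c_n$ and is $o(n)$, so $\limsup_nf_n/n=0$. By the second Borel--Cantelli lemma, $\liminf_nf_n/n=-1$.
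\end{proof}

We end with shift-invariant probability measures $\PP$ and $\QQ$ on $\mathcal A^\nn$, where $\mathcal A$ is finite. Write $\QQ[a]$ for the measure of the cylinder given by a word $a$, and take $\mu=\PP$ and $f_n(x)=\log\QQ[x_1^n]$. Condition (XUD) of \cite[\S5]{CDEJR} asks that, for $\PP$-almost every $x$,
\begin{equation}\label{eq:UD}
 \QQ[x_1^n\xi b]\le\mathrm e^{\rho_n(x)}\,\QQ[x_1^n]\,\QQ[b]
 \qquad\text{for all }n\in\nn,\ \xi\in\mathcal A^{\sigma_n}\text{ and words }b,
\end{equation}
with $\rho_n/n\to0$ both almost surely and in $L^1(\mathrm d\PP)$. The next result shows that the almost sure requirement cannot simply be dropped, and identifies what can replace it.

\begin{theorem}\label{thm:Q}
Let $\sigma_1=0$ and $\sigma_n=o(n)$.
\begin{enumerate}
\item[(i)] If \eqref{eq:UD} holds and $\sum_nn^{-2}\int\rho_n\dd\PP<\infty$, then $\frac1n\log\QQ[x_1^n]$ converges $\PP$-almost surely in $[-\infty,0]$.
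\item[(ii)] Let $(c_n)$ be positive and nondecreasing with $\sum_nc_n/n^2=\infty$. Let $\mathcal A=\{0,1,2\}$, and let $\PP$ be the law of fair coin tosses with values in $\{0,1\}$. There is a fully supported shift-invariant $\QQ$ satisfying \eqref{eq:UD}, with $\int\rho_n\dd\PP$ both $O(c_n)$ and $o(n)$, such that $\frac1n\log\QQ[x_1^n]$ diverges $\PP$-almost surely.
\end{enumerate}
\end{theorem}

\begin{proof}
\textbf{Step 1.} In (i), condition \eqref{eq:G} holds and $f_n\ge f_m$ for $m\ge n$. Choose $m$ attaining the minimum in \eqref{eq:near}. Then \eqref{eq:gamma} gives $\liminf_nf_n/n\ge\gamma-\delta|\gamma|$ wherever $\gamma$ is finite. Since $\delta$ is arbitrary and $\limsup_nf_n/n\le\gamma$, this proves (i).

\medskip\noindent
\textbf{Step 2.} For (ii), take $p_j$ as in \eqref{eq:pj} and let $\mathcal J:=\{j\ge4:p_j\ge2^{-j}\}$, so that $\sum_{j\in\mathcal J}p_j=\infty$. For $j\in\mathcal J$, set $\ell_j:=\lceil\log_2(2^j/p_j)\rceil\le2j\le2^{j-1}$, and let $u_j$ be the word consisting of a $0$ followed by $\ell_j-1$ ones. Two occurrences of $u_j$ cannot overlap.

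For a binary word $w$, let $W(w)$ be the maximum of $0$ and of the numbers $2^j-(|w|-t)$, taken over all $j\in\mathcal J$ and all positions $2^j\le t\le|w|$ at which an occurrence of $u_j$ ends in $w$. For binary words $v,w,v'$, possibly empty,
\begin{equation}\label{eq:W}
 W(vwv')\ge W(w)-|v'| .
\end{equation}
For each $j$, at most $2^j$ positions can contribute a positive value, and that value is at most $2^j$. Hence
\begin{equation}\label{eq:EW}
 \int W(x_1^n)\dd\PP\le\sum_{j\in\mathcal J:\,2^j\le n}4^j2^{-\ell_j}\le\sum_{j:\,2^j\le n}2^jp_j,
\end{equation}
which is at most $c_n$ and is $o(n)$. In particular, $\liminf_nW(x_1^n)/n=0$ almost surely.

The expected number $\lambda_j$ of occurrences of $u_j$ within the positions $(2^j,2^{j+1}]$ lies in $[p_j/4,p_j]$. Occurrences at two different places are either incompatible or independent. So there is at least one occurrence with probability at least $\lambda_j-\lambda_j^2/2\ge p_j/8$. These events are independent as $j$ varies, and therefore $\limsup_nW(x_1^n)/n\ge\frac12$ almost surely.

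\medskip\noindent
\textbf{Step 3.} Put $F(w):=\mathrm e^{-2|w|-W(w)}$ and $Z:=\sum_w(|w|+1)F(w)<\infty$, where the sum runs over all binary words, including the empty one. Let $\QQ$ be the stationary version of a concatenation of independent blocks $w2$, each drawn with probability proportional to $F(w)$. This measure has full support. For a binary word $w$ (nonempty in the first formula) and any word $b'$,
\[
 \QQ[w]=\frac1Z\sum_{v,v'}F(vwv'),\qquad
 \QQ[w2]=\frac1Z\sum_vF(vw),\qquad
 \QQ[w2b']=\QQ[w2]\,\frac{\QQ[2b']}{\QQ[2]} .
\]
By \eqref{eq:W}, $F(vwv')\le\mathrm e^{-2|v|-|v'|}F(w)$, and the factor $\mathrm e^{-2|v|-|v'|}$ is summable over binary $v,v'$. Hence both $\QQ[w]$ and $\QQ[w2]$ lie between two fixed positive multiples of $F(w)$. In particular,
\[
 \log\QQ[x_1^n]=-2n-W(x_1^n)+O(1)
\]
for binary $x$, and Step~2 gives almost sure divergence.

It remains to check \eqref{eq:UD}. By \eqref{eq:W}, $F(aw)\le\mathrm e^{W(a)}F(a)F(w)$ for binary $a$ and $w$. Cutting an arbitrary word $b$ at its first letter $2$, if there is one, we deduce that
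\[
 \QQ[ab]\le\mathrm e^{C+W(a)}\,\QQ[a]\,\QQ[b]
\]
for all binary $a$, with a constant $C\ge0$. Apply this to $\xi b$ and use $\QQ[\xi b]\le\QQ[b]$. We obtain \eqref{eq:UD} with $\rho_n(x)=C+W(x_1^n)$, and \eqref{eq:EW} gives the required bounds on the mean.
\end{proof}

\end{document}
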